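# Large deviations of the number of eigenvalues in short intervals for the Anderson model on regular random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading asymptotics of the cumulant generating function for the number of eigenvalues of the Anderson model on a regular random graph inside an interval $I$ that shrinks to an energy $E$. The result holds at every scale $1/N\ll |I|\ll1$. The connectivity is any fixed $c\ge3$, and the potentials are independent, with an almost everywhere continuous density bounded by a multiple of the Cauchy density. If $E$ satisfies the fractional-moment criterion for localization on the infinite tree and has positive density of states, the count obeys a large deviation principle with the Poisson rate function. If the Green function of the tree has a non-real boundary value at $E$, the rate function on the same scale is infinite away from the typical value. In the second case, a deficit by a fixed fraction has probability at most $\exp(-\delta\min\{N,n\ln n\})$, where $n=N|I|$. No assumption of weak or strong disorder is made. The mobility edge itself is not covered.

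---

The number of eigenvalues that a large random matrix places in an interval has been studied since the work of Dyson [1]. For rotationally invariant ensembles, its large deviations follow from the Coulomb gas representation [2]. For a disordered Hamiltonian, the same observable is expected to reveal the nature of the eigenstates: localized levels should be counted like independent points, while extended levels should be much more rigid [3].

No Coulomb gas is available for sparse graphs. Metz and Pérez Castillo [4] used imaginary replica numbers to obtain equations for the cumulant generating function (CGF) of the count in a fixed interval. For the Anderson model on a regular random graph (RRG), they found statistics intermediate between the Poisson and rigid forms. They left open the behavior in shrinking intervals, which bears on the debate about an intermediate extended phase [5]. Their later numerical solution suggested that the level compressibility in short intervals tends to one in the localized phase and to zero in the extended phase [6]. The scale can matter: in Rosenzweig–Porter models, a nontrivial CGF appears at an intermediate Thouless scale [7].

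On the rigorous side, Bordenave and Caputo established large deviations for the local structure of sparse graphs [8], which concern intervals of fixed length. On the infinite tree, localization [9], extended states [10,11] and, for large connectivity, mobility edges [12] are known. Liu and Lopatto transferred the mobility edge to eigenvectors of RRGs with Gaussian disorder and large connectivity [13]. A recent preprint proves GOE local statistics on RRGs at sufficiently weak disorder [14]. In the localized regime on $\mathbb Z^d$, Poisson local statistics and stretched-exponential bounds on the count are available [15]. None of these results gives the exponential cost of a fluctuation in a shrinking interval.

In this paper we compute the CGF in such intervals, at both localized and extended energies and at all scales above the level spacing. The proofs do not use replicas.

We consider $H=A+\operatorname{diag}(\epsilon_1,\dots,\epsilon_N)$, where $A$ is the adjacency matrix of a uniformly random simple $c$-regular graph, $c\ge3$, and we put $K=c-1$. The potentials are independent of each other and of the graph. Their common density $p$ satisfies

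$$p(t)\le \frac{C}{1+t^2},\qquad p\text{ is continuous almost everywhere}. \tag{1}$$

This includes the uniform law on $[-W/2,W/2]$ used in [4], for every $W>0$, as well as Gaussian and Cauchy laws. We write $\mathcal I_N(I)$ for the number of eigenvalues in $I$ and $\langle\cdot\rangle$ for the ensemble average.

The two phases are defined on the infinite rooted tree in which every vertex has $K$ children. Let $G(z)$ be the resolvent of the Anderson model there, and let $\Gamma(z)=G_{oo}(z)$ be its entry at the root. We consider energies at which $\Gamma(E+i0)$ exists and is finite almost surely, which holds for almost every $E$. Such an energy is called *extended* if

$$\operatorname{Im}\Gamma(E+i0)>0\quad\text{with positive probability}. \tag{2}$$

The probability is then one, because its complement $q$ satisfies $q=q^K$. The energy is called *localized* if

$$\sum_x\big\langle|G_{ox}(E+i0)|^{s_0}\big\rangle<\infty\quad\text{for some }s_0\in(0,1). \tag{3}$$

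In both cases the density of states $\rho(E)=\lim_{\eta\downarrow0}\pi^{-1}\langle\operatorname{Im}G_{oo}(E+i\eta)\rangle$, computed on the full $c$-regular tree, exists. It is positive at extended energies.

These are the criteria used to locate the transition. Let $\varphi(E)$ be the exponential growth rate of $K^{|x|}\langle|G_{ox}|^s\rangle$ in the distance $|x|$, in the limit $s\uparrow1$. Almost every energy with $\varphi<0$ is localized. For the regular, everywhere positive densities of [11,12], almost every energy with $\varphi>0$ is extended. For the uniform law, (3) holds at strong disorder [9], and (2) holds in the bulk at weak disorder [10].

**Theorem 1.** *Assume (1). Let $I_N$ be intervals whose endpoints tend to $E$, with $N|I_N|\to\infty$. For every $y\in\mathbb R$,*

$$-\frac1{N|I_N|}\ln\big\langle e^{-y\,\mathcal I_N(I_N)}\big\rangle\longrightarrow
\begin{cases}\rho(E)\,(1-e^{-y}),&E\text{ localized},\\[2pt] \rho(E)\,y,&E\text{ extended}.\end{cases} \tag{4}$$

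If $\rho(E)>0$, put $\bar n=N|I_N|\rho(E)$. By the Gärtner–Ellis theorem, $\mathcal I_N(I_N)/\bar n$ satisfies a large deviation principle with speed $\bar n$. At a localized energy the rate function is

$$\Psi(k)=k\ln k-k+1,\qquad k\ge0 .$$

At an extended energy it is zero at $k=1$ and infinite elsewhere. Thus the Poisson rate function does not require $W\to\infty$, and no intermediate CGF occurs at any of these scales, at either kind of energy.

Since the sequence $I_N$ is arbitrary, the theorem includes two iterated limits, with upper or lower limits in $N$. One is the order of [4,6], where $N\to\infty$ precedes $|I|\to0$. The other is $|I|=n/N$ with $n\to\infty$ after $N$, the regime proposed at the end of [4].

The second result quantifies the rigidity of extended levels.

**Theorem 2.** *Assume (1), let $E$ be extended, and let $0\le k<1$. There is $\delta>0$ such that, for every $N$ and every interval $I\subset[E-\delta,E+\delta]$ with $n=N|I|\ge1/\delta$,*

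$$\operatorname{Prob}\big[\mathcal I_N(I)\le k\rho(E)n\big]\le\exp\big(-\delta\min\{N,\;n\ln n\}\big). \tag{5}$$

Depleting an interval of length only $1/\ln N$ therefore already has an extensive cost. This order is optimal whenever potentials larger than $E+c+1$ have positive probability, since making all of them that large empties the interval.

At the other end of the range, a union bound shows that, with probability tending to one, all spectral gaps near $E$ have length $O(\ln N/(N\ln\ln N))$. Independent levels would leave gaps of order $\ln N/N$.

The method is to study the ensemble reweighted by a smoothed version of $e^{-y\mathcal I_N}$, in which the mean count is the derivative of the CGF. This ensemble is concentrated on very rare samples. Nevertheless, by interlacing, changing one potential or exchanging two edges alters its weight by a bounded factor. We show that both phases survive the reweighting:

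- At a localized energy, the levels remain sharp resonances of single potentials, and their intensity is multiplied by $e^{-y}$.
- At an extended energy, the solution of the cavity equations cannot move, and the intensity is unchanged.

Several ingredients come from earlier work. Spectral averaging was combined with interlacing by Combes, Germinet and Klein [16]. Switchings were used to control resolvents of RRGs in [17]. Our localization argument builds on fractional moments and finite-volume criteria [9,11,18]. The hyperbolic geometry of the tree recursion goes back to Froese, Hasler and Spitzer [19]. Complete proofs are given in the Supplemental Material.

Finally, we note what is not proved. We do not claim that (2) and (3) exhaust almost all energies for every density. The limits in (4) have the curvatures corresponding to compressibilities one and zero, but convergence of the CGF does not by itself give convergence of its second derivative at $y=0$. The Coulomb gas also suggests that $n\ln n$ in (5) can be replaced by $n^2$, which remains open.

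# Supplemental Material

## I. The reweighted ensemble

We work in the pairing model [20]. Each vertex has $c$ half-edges, these are paired uniformly, and a loop adds $2$ to the diagonal. Let $P$ be the joint law of the pairing and the potentials. The graph is simple with probability bounded below, and conditioning on this event gives the RRG.

Let $E_N\to E$, $L\to0$ and $NL\to\infty$. Fix a real $f\in C_c^1(\mathbb R)$ and put

$$X=\operatorname{Tr}f\Big(\frac{H-E_N}{L}\Big)=-\int f'(x)\,\mathcal I_N(-\infty,E_N+Lx]\,dx,\qquad dQ=\frac{e^{-tX}\,dP}{\langle e^{-tX}\rangle_P}. \tag{S1}$$

The parameter $t$ is an arbitrary sequence in one of two regimes:

- **(B)** $0\le t\le1$;
- **(G)** $f\ge0$ and $0\le t=o(\min\{1/L,\ln NL\})$.

Set $\gamma=1+\max(1,t)\|f'\|_1$. By interlacing, a perturbation of rank $r$ changes $tX$ by at most $r\gamma$. A *switching*, which re-pairs the four half-edges of two edges, has rank at most four. Constants may depend on $c,p,E,f$ and on fixed exponents.

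A *cavity* $\Lambda$ consists of at most $\ln^2N$ vertices, their potentials, and some pairs among their half-edges. Its other half-edges are *stubs*. Let $P_\Lambda$ and $Q_\Lambda$ be the laws conditioned on these data. Let $G^\Lambda$ be the resolvent with the vertices of $\Lambda$ deleted, at $z=E_N+i\eta$, where $L\le\eta\le1$.

If a stub $j$ leads outside $\Lambda$, we also write $j$ for the vertex it reaches, and set

$$Y_j=1+\|G^\Lambda\delta_j\|.$$

Otherwise $Y_j=1$. We shall use the Ward identity $\eta\|G\delta_x\|^2=\operatorname{Im}G_{xx}$.

Under $Q_\Lambda$, the conditional density of one free potential lies between $e^{-\gamma}p$ and $e^\gamma p$. That of two is at most $e^{2\gamma}p\otimes p$. By a switching, two specified free half-edges are paired with probability at most $e^{C\gamma}/N$. For $0<s<1$,

$$\big\langle(1+\epsilon_x^2)\operatorname{Im}G_{xx}\big\rangle_{x}\le e^{C\gamma},\qquad
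\big\langle(1+|\epsilon_{x'}|)^s|G_{xx'}|^s\big\rangle_{x,x'}\le e^{C\gamma}, \tag{S2}$$

where only the indicated potentials are averaged.

The first bound follows from (1) and $\int\operatorname{Im}(u-\Sigma)^{-1}du\le\pi$. The second is the standard two-site estimate [9]: the integral of $|G_{xx'}|^s$ against bounded integrable weights in $\epsilon_x,\epsilon_{x'}$ is bounded uniformly in the rest of the matrix. Both hold for inverses of matrices with nonpositive imaginary part, and $x=x'$ is allowed. Condition (1) also gives

$$\int|u-\Sigma|^{-s}p(u)\,du\asymp(1+|\Sigma|)^{-s}. \tag{S3}$$

**Lemma 1.**

*(a) Let $F$, with $0\le F\le1$, be a function of a rooted neighborhood of fixed radius, including its potentials. Its average over the graph converges in $Q_\Lambda$-probability to its mean on the tree with independent potentials, uniformly in $F$ and $\Lambda$. In regime (G) we take $\Lambda$ empty.*

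*(b) For every $\theta>0$ there is $\alpha_\theta>0$ such that, with $Q$-probability tending to one, every set $S$ of at most $\alpha_\theta N$ vertices spans at most $(1+\theta)|S|+o(N)$ edges.*

*(c) In regime (B), the $Q$-probability that the graph is simple is bounded below.*

*Proof.* First, events of exponentially small $P_\Lambda$-probability have vanishing $Q_\Lambda$-probability. Indeed,

$$|X|\le CL\operatorname{Im}\operatorname{Tr}G(E_N+iL).$$

In regime (G), Jensen's inequality and (S2) give $dQ/dP\le e^{CtNL}=e^{o(N)}$. In regime (B), (S2) bounds the mean of $|X|$ by $C(NL+|\Lambda|)$ under every reweighting with $0\le t\le2$. Integration in $t$ gives $\ln\langle e^{-tX}\rangle_{P_\Lambda}=o(N)$ in that range. Hence $dQ_\Lambda/dP_\Lambda$ has second moment $e^{o(N)}$, and Cauchy–Schwarz applies.

For (a), a switching or a change of one potential alters the average by $O(1/N)$. Azuma's inequality gives exponential concentration under $P_\Lambda$. The mean has the stated limit because most neighborhoods are trees avoiding $\Lambda$.

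For (b), a given set of $j\le N/4$ vertices spans at least $m$ edges with $P$-probability at most $2^{cj}(2j/N)^m$. The probability of a violation with error term $\delta N$ is therefore at most

$$2^{-\delta N}\sum_{j\ge1}\big[2^{c+1}e(2\alpha_\theta)^\theta\big]^j .$$

The sum converges when $\alpha_\theta$ is small.

For (c), let $j$ be the number of loops and surplus parallel edges. Its $Q$-mean is bounded. For fixed $j\ge1$, switching one such edge with a distant simple edge lowers $j$ by one, in at least $N/2$ ways. Each resulting pairing is reached in $O(N)$ ways, since the reverse move is specified by two half-edges at equal or adjacent vertices. Thus $Q(j)\le CQ(j-1)$, which proves (c). ∎

The next lemma controls connections between different stubs. Let $m_r$ be the supremum of $\langle Y_j^s\rangle_{Q_\Lambda}$ over cavities with at most $r$ vertices and over their stubs.

**Lemma 2.**

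*(a) For a single vertex $v$ and two different stubs $j,k$ of $v$, we have $|G^v_{jk}|\le(N\eta)^{-1/4}$ outside an event of $Q$-probability $e^{C\gamma}(N\eta)^{-1/8}$.*

*(b) Assume (B), and let $|\Lambda|\le r$. Fix a set of at least five stubs, and let $\mathcal R$ be the event that they lead to distinct vertices outside $\Lambda$. For stubs $i,j,k$ in this set with $j\ne k$, and fixed $\delta>0$,*

$$\big\langle Y_i^s;\ \mathcal R,\ |G^\Lambda_{jk}|>\delta\big\rangle_{Q_\Lambda}=o(m_r),$$

*uniformly in $\Lambda$.*

*Proof.* Take two stubs $k,l$, and let $\Lambda'$ be the cavity in which they are paired with each other. Starting from a configuration with cavity $\Lambda'$, choose a uniform oriented pair among the unprescribed pairs. Break it, attach its ends to $k,l$, and resample from $p$ the potentials at those endpoints that lie outside $\Lambda$.

This procedure sends $P_{\Lambda'}$ to $P_\Lambda$ conditioned on $k,l$ not being paired together. It changes $tX$ by at most $6\gamma$. On that event, therefore, $Q_\Lambda$ is bounded by $e^{12\gamma}$ times the law generated from $Q_{\Lambda'}$.

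Restrict to the case where the two endpoints, again called $k,l$, are distinct and outside $\Lambda$. Use primes for quantities after the move. For any other stub $j$, the resolvent identity gives

$$|G'_{wj}-G_{wj}|\le U_j\sum_{a=k,l}(1+|\epsilon'_a|)|G'_{wa}|,\qquad U_j=\sum_{a=k,l}(1+|\epsilon_a|)|G_{aj}|.$$

The equation $(H-z)G\delta_j=\delta_j$ implies $\sum_a(1+|\epsilon_a|)^2|G_{aj}|^2\le CY_j^2$. Hence $U_j^2$ has mean at most $CY_j^2/N$ over the choice of pair.

Now apply (S2), without reweighting, to the resampled potentials. Conditionally on the old configuration,

$$\langle Y_j'^2\rangle\le CY_j^2,\qquad \langle\eta Y_k'^2\rangle\le C,\qquad \langle|G'_{jk}|^{1/2}\rangle\le C(Y_j^2/N)^{1/4}. \tag{S4}$$

The first bound uses $N\eta\ge1$.

For (a), take $l$ to be a third stub. The last bound in (S4), together with $\langle Y_j^2\rangle\le e^{C\gamma}/\eta$ and Markov's inequality, proves the claim. Loops and multiple edges at $v$ contribute only $e^{C\gamma}/N$.

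For (b), we first show that, for any set of at least three stubs,

$$\big\langle Y_i^s;\ \mathcal R,\ \eta Y_j^2>T\big\rangle\le\omega(T)\,m_r,\qquad\omega(T)\to0\quad(T\to\infty). \tag{S5}$$

If $j\ne i$, generate $j$ and a third stub by the move above. The first two bounds in (S4) and Cauchy–Schwarz give (S5).

If $j=i$, then $\|G\delta_i\|$ equals $|G_{ii}|=|\epsilon_i-\Sigma|^{-1}$ times a factor independent of $\epsilon_i$. For large $T$, the event forces $|G_{ii}|>T/4$. Its conditional probability is $O(1/T)$, and its contribution to the conditional mean of $|G_{ii}|^s$ is at most $CT^{s-1}(1+|\Sigma|)^{-2}$. Comparison with (S3) proves (S5).

By symmetry we may assume $k\ne i$ in (b). Generate $k$ and a stub $l\notin\{i,j,k\}$ by the move. By (S4), the required expectation is at most

$$C\Big\langle Y_i^s\min\big\{1,\ \delta^{-1/4}(Y_j^2/N)^{1/8}\big\};\ \mathcal R'\Big\rangle_{Q_{\Lambda'}},$$

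where $\mathcal R'$ refers to the remaining stubs. Split according to whether $\eta Y_j^2>T$, and use (S5) and $N\eta\to\infty$. ∎

We define the self-energy of a vertex by $G_{vv}(z)=(\epsilon_v-\Sigma_v(z))^{-1}$. In the absence of a loop at $v$,

$$\Sigma_v(z)=z+\sum_{j,k\sim v}G^v_{jk}(z).$$

Its counterpart on the tree is $\sigma=E+\sum_{j=1}^c\Gamma_j$, where the $\Gamma_j$ are independent copies of $\Gamma(E+i0)$.

## II. Localized energies

In this section $E$ is localized, we are in regime (B), and $\eta=L$.

By (3), the vector $\psi=G(E+i0)\delta_o$ on the rooted tree is square summable. It solves $(H-E)\psi=\delta_o$, so $\Gamma=\psi_o$ is real. The variable $\sigma$ is thus real, and it has an absolutely continuous law. Averaging over the root potential and using the continuity assumption in (1) gives

$$\rho(E)=\langle p(\sigma)\rangle .$$

### A. Insensitivity to the boundary

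Consider a rooted $K$-ary tree of depth $R_0+1$ that is coupled to the rest of an operator only through its last generation. Keep its potentials at depths below $R_0$, and complete it to an infinite tree with fresh independent potentials. Denote boundary values for this auxiliary tree by a bar.

Put $\phi_w=\bar G_{ow}/\bar\Gamma$ for $|w|\le R_0$, and $\phi_w=0$ otherwise. For the original operator,

$$(H-E)\phi=\bar\Gamma^{-1}\delta_o+r .$$

Writing $w^-$ for the parent of $w$, the remainder is $r_w=(\epsilon_w-E)\phi_w+\phi_{w^-}$ at depth $R_0$, and $r_w=\phi_{w^-}$ at depth $R_0+1$. It vanishes elsewhere. At energy $E$ it follows that

$$1-G_{oo}/\bar\Gamma=\sum_wG_{ow}r_w .$$

The vector $\phi$ depends neither on $\epsilon_o$ nor on the original potentials in the last two generations. Averaging these variables with (S2) gives

$$\big\langle|G_{oo}/\bar\Gamma-1|^{s_0}\big\rangle\le C\Theta,\qquad \Theta=\sum_{|w|=R_0-1,\,R_0}|\phi_w|^{s_0}. \tag{S6}$$

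Up to sign, each $\phi_w$ with $w\ne o$ is a Green function of the subtree of a child of $o$. Thus (3) gives $\langle\Theta\rangle_P\to0$ as $R_0\to\infty$.

**Lemma 3.** *There are $s\in(0,s_0)$ and $\beta_R\to0$ with the following property. Let $B$ be the rooted $K$-ary tree of depth $R$, and let $x$ be a leaf. Put $G^0=(H_B-E-D)^{-1}$, where $D$ is diagonal, supported on the leaves, and $\operatorname{Im}D\ge0$. Let $\nu_N$ be measures of mass at most one on the potentials and $D$. Assume:*

*(i) $\limsup_N\int F\,d\nu_N\le\langle F\rangle_P$ for every bounded $F\ge0$ of the potentials;*

*(ii) given $D$, the potentials have a density relative to $P$ that changes by a factor at most $e^\gamma$ when one of them is changed.*

*Then $\limsup_N\int|G^0_{ox}|^s\,d\nu_N\le\beta_RK^{-R}$.*

*Proof.* Up to sign, $G^0_{ox}$ is the product of the forward Green functions along the path from $o$ to $x$. Divide the initial part of this path into $h=\lfloor(R-R_0-1)/\ell\rfloor$ blocks of $\ell$ vertices.

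The product over block $i$ has modulus $|w_ig_i|$. Here $g_i$ is the diagonal Green function at the last vertex of the block, computed in the subtree of its first vertex. The factor $w_i$ is the end-to-end Green function of its first $\ell-1$ vertices together with their side branches.

Let $\bar w_i$ be obtained by replacing the Green function of each side branch by the corresponding $\bar\Gamma$. Under $P$, with the fresh potentials included, the $\bar w_i$ are independent and their law does not depend on $R_0$. Put $b_\ell=\langle|\bar w_i|^{s_0}\rangle$.

Adding one independent branch at the endpoint turns $\bar w_i$ into an infinite-tree Green function at distance $\ell-2$. Restrict the Green function of this branch to a bounded set of positive probability, and average the endpoint potential with (S3). This shows that $b_\ell\le C\langle|G_{ox'}|^{s_0}\rangle$ for $|x'|=\ell-2$. Consequently $K^\ell b_\ell\to0$.

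Fix $\ell$ and $\varepsilon>0$. Let $A_i$ be the event that at least one of the following occurs:

- $|\bar w_i|>T$;
- multiplying the side values $\bar\Gamma$ by factors within $\delta$ of one can more than double $|\bar w_i|$;
- some side branch has $\Theta>\theta_0$.

Let $A_i'$ be the event that some side branch has $\Theta\le\theta_0$, but the ratio of its true Green function to $\bar\Gamma$ differs from one by more than $\delta$.

Choose $T$ and $\delta$, then $\theta_0$, then $R_0$. By continuity and (S6), we can arrange that $P(A_i)\le\varepsilon$, and that $A_i'$ has conditional $\nu_N$-probability at most $\varepsilon$ given $D$ and the potentials outside the side branches of block $i$.

Call a block bad on $A_i\cup A_i'$. If all blocks in a set $\mathcal B$ are bad, at least half of them are bad for the same reason. The $A_i$ are independent under $P$, and each $A_i'$ depends only on $D$ and its own branches. Hence

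$$\limsup_N\nu_N(\text{all blocks of }\mathcal B\text{ are bad})\le(2\sqrt\varepsilon)^{|\mathcal B|}.$$

On a good block, $|w_i|\le2\min(|\bar w_i|,T)$. Suppose that $\mathcal B$ is exactly the set of bad blocks. Insert this bound in $|G^0_{ox}|^{s_0}$, drop the indicator, and integrate from the root outward using (S2). In a good block, integrate only the last potential. Elsewhere, integrate every potential on the path. At each step, no other remaining factor depends on the variable being integrated. Finally use (i). The upper limit of the resulting integral is at most

$$(C_1b_\ell)^{h-|\mathcal B|}\,C_1^{\ell|\mathcal B|+R_0+\ell+2},$$

where $C_1\ge1$ does not depend on $\ell,R_0,R$.

Hölder's inequality and summation over $\mathcal B$ now give

$$\limsup_N\int|G^0_{ox}|^s\,d\nu_N\le C_1^{R_0+\ell+2}\Big[(C_1b_\ell)^{s/s_0}+C_1^\ell(2\sqrt\varepsilon)^{1-s/s_0}\Big]^h .$$

Choose $\ell$ with $C_1b_\ell<K^{-\ell}/4$. Then choose $s$ close to $s_0$, and finally $\varepsilon$ small, so that the bracket is at most $K^{-\ell}/2$. None of these choices depends on $R$, and the lemma follows. ∎

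### B. The mean count after reweighting

**Proposition 4.** *At a localized energy, in regime (B),*

$$\frac{\langle X\rangle_Q}{NL}=\rho(E)\int f\,e^{-tf}\,dx+o(1).$$

*Proof.* **Step 1: localization on the finite graph.** Take $s$ from Lemma 3. Fix a cavity with at most $r$ vertices and a stub $o$. Explore the forward neighborhood $B$ of depth $R$ behind this stub.

With probability $1-O_R(\ln^2N/N)$, $B$ is a tree disjoint from $\Lambda$, and its $K^{R+1}$ stubs lead to distinct vertices outside $\Lambda\cup B$. Call this event $\mathcal R$. Its complement contributes $o(1)$ to $\langle Y_o^s\rangle$, by Hölder's inequality and $\langle Y_o^2\rangle\le CN$.

On $\mathcal R$, let $x_j$ be the leaf carrying stub $j$. The resolvent identity gives

$$\|1_{B^c}G^\Lambda\delta_o\|^s\le\sum_j|G^\Lambda_{ox_j}|^s\,Y_j^s, \tag{S7}$$

where $Y_j$ refers to the cavity $\Lambda\cup B$. For each $j$ define

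$$d\nu_N=\frac{1_{\mathcal R}\,Y_j^s}{e^{4\gamma}\,m_{r+|B|}}\,dQ_\Lambda .$$

The weight does not depend on the potentials in $B$, so hypothesis (ii) of Lemma 3 holds given the exterior.

To check (i), let $F\ge0$ be a bounded function of these potentials. Conditioning on $\Lambda\cup B$ gives $\int F\,d\nu_N\le e^{-4\gamma}\langle F\rangle_{Q_\Lambda}$. Now switch the stub $o$ to a uniformly chosen half-edge. This preserves $P_\Lambda$ and changes the weight by at most $e^{4\gamma}$. Except with probability $o(1)$, the new neighborhood of the stub is a uniformly chosen forward neighborhood of the old graph. Lemma 1(a) therefore gives

$$\langle F\rangle_{Q_\Lambda}\le e^{4\gamma}\langle F\rangle_P+o(1),$$

which proves (i).

The restriction of $G^\Lambda$ to $B$ is the inverse of

$$H_B-z-\sum_{k,l}G^{\Lambda\cup B}_{kl}\,\delta_{x_k}\delta_{x_l}^{\mathsf T}. \tag{S8}$$

By Lemma 2(b), the terms with $k\ne l$ tend to zero in $\nu_N$-measure. Dropping them and replacing $z$ by $E$ gives an inverse $G^0$ as in Lemma 3. Both inverses have bounded $s_0$-moments by (S2). By the resolvent identity, their difference tends to zero in measure, and hence in $s$-th moment. Thus (S7) and Lemma 3 yield

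$$\big\langle\|1_{B^c}G^\Lambda\delta_o\|^s\big\rangle_{Q_\Lambda}\le\big(e^{4\gamma}K\beta_R+o(1)\big)\,m_{r+|B|}, \tag{S9}$$

uniformly in the cavity.

For a sufficiently large fixed $R$, (S2) and (S9) imply

$$m_r\le C_R+\tfrac12m_{r+|B|}$$

whenever $r+|B|\le\ln^2N$. Iterate $\lceil\log_2N\rceil$ times and use the a priori bound $m_r\le CN$. It follows that $m_r\le C$ for all $r\le\ln N$.

We can now use (S9) with arbitrarily large $R$. It shows that the part of $G^\Lambda\delta_o$ outside $B$ is small in probability. Inside $B$, the imaginary part of (S8) has norm at most $C_R\,\eta\sum_jY_j^2$, which tends to zero in probability, while the inverse of (S8) is tight. Therefore, for $|\Lambda|=1$,

$$\|\operatorname{Im}(G^\Lambda\delta_o)\|\to0\quad\text{in probability}. \tag{S10}$$

**Step 2: the self-energy.** Let $v$ be a uniformly chosen vertex. Apply (S6) to its $c$ branches. Using $z$ instead of $E$ adds the term $(E-z)\sum_w\phi_wG_{ow}$, which vanishes in probability for fixed $R_0$. Lemmas 1(a) and 2(a), followed by $R_0\to\infty$, show that $\Sigma_v(z)$ converges in law to the real variable $\sigma$.

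Put $a=\delta_v-\sum_{j\sim v}G^v\delta_j$. Then

$$\Sigma_v'(z)=\sum_xa_x^2,\qquad\operatorname{Im}\Sigma_v(z)=L\|a\|^2,\qquad\|a\|\ge1 .$$

The rational function

$$h_N(\zeta)=\frac{\Sigma_v(E_N+L\zeta)-\operatorname{Re}\Sigma_v(z)}{\operatorname{Im}\Sigma_v(z)}$$

preserves the upper half-plane, is real on the real axis, and fixes $i$. By (S10),

$$|h_N'(i)-1|\le2\|\operatorname{Im}a\|\to0 .$$

Conjugation by the Cayley map turns $h_N$ into an inner function $b_N$ on the disc with $b_N'(0)=h_N'(i)$. On the unit circle,

$$\|b_N-\mathrm{id}\|_2^2=2-2\operatorname{Re}b_N'(0)\to0 .$$

Hence $h_N(x)\to x$ locally in Lebesgue measure, in probability.

**Step 3: spectral averaging.** Write $S(x)=\Sigma_v(E_N+Lx)$, and let $X(u)$ be the value of $X$ when $\epsilon_v=u$. The spectral measure at $v$ then has an atom of weight $1/\Sigma_v'(\lambda)$ at each solution of $\Sigma_v(\lambda)=u$. Changing variables from $u$ to $\lambda$ gives the exact identity

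$$\frac{\langle X\rangle_Q}{NL}=\int f(x)\,\Big\langle p(S(x))\,e^{-t[X(S(x))-X(\epsilon_v)]}\Big\rangle_Q\,dx. \tag{S11}$$

The number of eigenvalues below $\lambda$ equals the corresponding number with $v$ deleted, plus $1\{u<\Sigma_v(\lambda)\}$. By (S1),

$$X(S(x))-X(\epsilon_v)=-\int f'(x')\Big[1\{S(x)<S(x')\}-1\{\epsilon_v<S(x')\}\Big]dx' .$$

By Step 2, the first indicator converges to $1\{x<x'\}$. The second becomes independent of $x'$, because $S(x')-\operatorname{Re}\Sigma_v(z)\to0$ and $\epsilon_v$ has a bounded conditional density. Since $\int f'=0$, the expression converges to $f(x)$.

Also, $S(x)$ converges in law to $\sigma$, at which $p$ is almost surely continuous. The integrand of (S11) is bounded, so the proposition follows. ∎

## III. Extended energies

Now $E$ is extended. Then $\sigma$ lies in the upper half-plane $\mathbb H$, and

$$\rho(E)=\pi^{-1}\big\langle\operatorname{Im}(\epsilon-\sigma)^{-1}\big\rangle>0 .$$

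For a directed edge $e=(u,v)$ of the $c$-regular tree, write $\bar e=(v,u)$. The children of $e$ are the edges $(v,w)$ with $w\ne u$. Let $\Gamma_e\in\mathbb H$ be the boundary value of the Green function at $v$ with $u$ deleted. Then

$$\frac1{\Gamma_e}=\epsilon_v-E-\sum_{e'\text{ child of }e}\Gamma_{e'}. \tag{S12}$$

Let $\overline{\mathbb H}$ be the closure of $\mathbb H$ in the Riemann sphere, and let $\chi$ be the spherical distance.

### A. The cavity solution is isolated

Call an automorphism-invariant process on the tree *sparse* if every vertex set $S$ defined equivariantly from it satisfies, for every $\theta>0$,

$$\operatorname{Prob}(o\in S)<\alpha_\theta\quad\Longrightarrow\quad\langle\deg_S(o);\,o\in S\rangle\le2(1+\theta)\operatorname{Prob}(o\in S). \tag{S13}$$

Any local limit of graphs satisfying Lemma 1(b) is sparse, whatever additional marks they carry. To see this, approximate $\{o\in S\}$ by continuity events of finite radius and apply Lemma 1(b) to the corresponding finite sets. We use local limits and mass transport as in [21].

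**Lemma 5.** *There is $\beta>0$ with the following property. Let $(\epsilon,\tilde\Gamma)$ be a sparse invariant process whose potentials are independent with density $p$. Suppose that $\tilde\Gamma_e\in\overline{\mathbb H}$ satisfies (S12) whenever at most one child value is infinite. If $\langle\chi(\tilde\Gamma_e,\Gamma_e)\rangle\le\beta$, then $\tilde\Gamma=\Gamma$ almost surely.*

No independence is assumed for $\tilde\Gamma$.

*Proof.* Let $d_e\in[0,\infty]$ be the hyperbolic distance between $\Gamma_e$ and $\tilde\Gamma_e$. By the Schwarz–Pick lemma, $d_e$ is at most the maximum over the children of $e$. Thus an edge with $d_e\ge r$ starts an infinite ray of such edges.

**Step 1: a tail bound.** Along a path, the recursion at a vertex $v$ has the form $\Phi_v(w)=-1/(s_v+w)$, where

$$s_v=E-\epsilon_v+\sum_{e'\text{ side edge at }v}\Gamma_{e'}\in\mathbb H .$$

These variables are independent along any fixed path.

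For four consecutive vertices, the sets $\Phi_{v_3}\Phi_{v_4}(\overline{\mathbb H})$ and $\Phi_{v_2}\Phi_{v_1}(\overline{\mathbb H})$ are compact in $\mathbb H$. Call this block good if both have hyperbolic diameter at most $M$. Choose $M$ so that the probability $q$ of a bad block satisfies $2K^4\sqrt q<1$.

The expected number of paths from $o$ with $m$ blocks, at least half of them bad, is at most $c(2K^4\sqrt q)^m$. Almost surely, therefore, good blocks have lower density at least $1/2$ on every ray.

If all side edges of a good block have $d<r$, both orientations of its middle edge have $d<r+M$. Indeed, changing the side values moves the result by less than $r$, by Schwarz–Pick. Changing the terminal value then moves it by at most $M$.

Let $U_r$ be the union of the bi-infinite paths all of whose edges satisfy $\max(d_e,d_{\bar e})\ge r$. Put $u(r)=\langle\deg_{U_r}(o)\rangle$. A good block on a path in $U_{r+M}$ has a side edge with $d\ge r$. This edge starts a ray, so the block contains a vertex of $U_r$-degree at least three.

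Run the non-backtracking walk on $U_{r+M}$, starting from the degree-biased root. It is stationary by mass transport. Its first block is therefore good with probability at least $1/2$. A union bound over the four vertices of the block gives

$$u(r+M)\le8c\operatorname{Prob}\big(\deg_{U_r}(o)\ge3\big).$$

Take $\theta=e^{-M}/(8c)$. For $\beta$ small, $\operatorname{Prob}(o\in U_1)<\alpha_\theta$. Since $U_r$ has minimum degree two, (S13) gives, for $r\ge1$,

$$\operatorname{Prob}\big(\deg_{U_r}(o)\ge3\big)\le2\theta\operatorname{Prob}(o\in U_r)\le\theta\,u(r).$$

Thus $u(r+M)\le e^{-M}u(r)$. An edge with both $d_e\ge r$ and $d_{\bar e}\ge r$ belongs to $U_r$, so

$$\operatorname{Prob}\big(\min(d_e,d_{\bar e})\ge r\big)\le Ce^{-r}. \tag{S14}$$

Moreover, every $d_e$ is finite. A ray of infinite distances would contain a good block and hence branch into a second such ray. The two would form a bi-infinite path contained in every $U_r$, which has probability zero.

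**Step 2: an integrable flux.** Put $a_e=\operatorname{Im}\Gamma_e$ and $\Delta_e=\tilde\Gamma_e-\Gamma_e$. With tildes denoting the quantities built from $\tilde\Gamma$, define

$$T_e=\frac{a_ea_{\bar e}}{|1-\Gamma_e\Gamma_{\bar e}|^2},\qquad J_e=|\Delta_e|\sqrt{\frac{T_e\tilde T_e}{a_e\tilde a_e}} .$$

We have $|\Delta_e|^2/(a_e\tilde a_e)=4\sinh^2(d_e/2)\le e^{d_e}$. Let $\tau_e$ be the hyperbolic distance between $\Gamma_e$ and $1/\Gamma_{\bar e}^{\,*}$, where the star denotes complex conjugation. Then $T_e=1/(4\cosh^2(\tau_e/2))\le e^{-\tau_e}$.

The triangle inequality gives $d_e\le\tau_e+d_{\bar e}+\tilde\tau_e$. Hence

$$J_e\le e^{\min(d_e,d_{\bar e})/2},$$

and $J_e$ is integrable by (S14).

Fix a vertex $v$, and let $e,e'$ range over its outgoing edges. Put $g=(\epsilon_v-E-\sum_e\Gamma_e)^{-1}$. Equation (S12) gives $T_e=|g|^2a_e\sum_{e'\ne e}a_{e'}$, and consequently

$$\begin{aligned}
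\sum_eJ_{\bar e}&=|g\tilde g|\sum_e\sqrt{a_e\tilde a_e}\,\Big|\sum_{e'\ne e}\Delta_{e'}\Big|\\
&\le|g\tilde g|\sum_{e'}|\Delta_{e'}|\sum_{e\ne e'}\sqrt{a_e\tilde a_e}\\
&\le|g\tilde g|\sum_{e'}|\Delta_{e'}|\Big(\sum_{e\ne e'}a_e\sum_{e\ne e'}\tilde a_e\Big)^{1/2}=\sum_{e'}J_{e'} .
\end{aligned}$$

By invariance, the two ends have the same finite mean. Both inequalities are therefore equalities, almost surely at every vertex.

**Step 3: the equality case.** Since $c\ge3$, the first equality says that all nonzero $\Delta_e$ leaving a vertex have the same argument. From

$$\Delta_e=\Gamma_e\tilde\Gamma_e\sum_{e'\text{ child of }e}\Delta_{e'},$$

a nonzero value at a child forces a nonzero value at its parent. These two events have equal probability, so they coincide almost surely. It follows that either all $\Delta_e$ vanish or none does. Let $\mathcal E$ be the second event.

On $\mathcal E$, the second equality says that $\tilde a_e/a_e$ has a common value $\lambda_v$ on the edges leaving $v$. Let $\vartheta_v$ be the common argument of their $\Delta_e$. For $e=(u,v)$,

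$$\lambda_u=|\tilde\Gamma_e/\Gamma_e|^2\lambda_v,\qquad\vartheta_u=\arg(\Gamma_e\tilde\Gamma_e)+\vartheta_v\pmod{2\pi}.$$

Combining these relations with those for $\bar e$ yields

$$\tilde\Gamma_e\tilde\Gamma_{\bar e}=(\Gamma_e\Gamma_{\bar e})^* .$$

The product $\Gamma_e\Gamma_{\bar e}$ is almost surely non-real, because $\arg\Gamma_e$ is strictly monotone in $\epsilon_v$ and $\Gamma_{\bar e}$ does not depend on $\epsilon_v$. On $\mathcal E$, therefore,

$$\chi(\tilde\Gamma_e,\Gamma_e)+\chi(\tilde\Gamma_{\bar e},\Gamma_{\bar e})\ge\xi,$$

where $\xi>0$ is a fixed function of $(\Gamma_e,\Gamma_{\bar e})$.

The conditional probability of $\mathcal E$ given the potentials is invariant, hence constant by ergodicity. Thus $\operatorname{Prob}(\mathcal E)\langle\xi\rangle\le2\beta$, and $\operatorname{Prob}(\mathcal E)<\alpha_\theta$ for small $\beta$. Apply (S13) to the set that is the whole tree on $\mathcal E$ and empty otherwise. Since $c>2(1+\theta)$, we obtain $\operatorname{Prob}(\mathcal E)=0$. ∎

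### B. The mean count after reweighting

**Proposition 6.** *At an extended energy, $\langle X\rangle_Q/(NL)\to\rho(E)\int f$ in regime (B). In regime (G), its lower limit is at least $\rho(E)\int f$.*

*Proof.* On the finite graph put $\Gamma_{(u,v)}(\eta)=G^u_{vv}(E_N+i\eta)$. Away from loops and multiple edges, Schur complements give

$$\frac1{\Gamma_{(u,v)}(\eta)}=\epsilon_v-z-\sum_{\substack{j,k\sim v\\ j,k\ne u}}\Big(G^v_{jk}-\frac{G^v_{ju}G^v_{uk}}{G^v_{uu}}\Big).$$

Lemma 2(a) controls the off-diagonal entries. One more Schur complement and (S2) give $\langle|G^v_{uu}|^{-1/2}\rangle_Q\le e^{C\gamma}$.

Let $\operatorname{err}(\eta)$ be the fraction of directed edges at which (S12), with $z$ in place of $E$, fails by more than $C(N\eta)^{-1/4}$. The preceding bounds give $\langle\operatorname{err}(\eta)\rangle_Q\le e^{C\gamma}(N\eta)^{-1/8}$. In either regime $\gamma=o(\ln NL)$, so

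$$\Big\langle\int_L^1\operatorname{err}(\eta)\frac{d\eta}\eta\Big\rangle_Q\le8e^{C\gamma}(NL)^{-1/8}\to0. \tag{S15}$$

At fixed $\eta>0$, Lemma 1(a) and strong resolvent convergence identify the local limit of the cavity functions with those of the tree. Choose $\eta_N\to0$ so slowly that $\eta_N/L\to\infty$ and the graph marked by $(\epsilon,\Gamma(\eta_N))$ converges locally, in probability, to the tree marked by $(\epsilon,\Gamma)$. Put

$$\mathcal D_N(\eta)=\frac1{cN}\sum_e\chi\big(\Gamma_e(\eta),\Gamma_e(\eta_N)\big).$$

We claim that $\sup_{L\le\eta\le\eta_N}\mathcal D_N(\eta)\to0$ in probability.

If not, we can select a subsequence of configurations on which the local convergence and Lemma 1(b) hold, the integral in (S15) tends to zero, and the supremum exceeds some fixed $b\in(0,\beta]$.

By Schwarz–Pick, $\mathcal D_N$ is $1$-Lipschitz in $\ln\eta$, and $\mathcal D_N(\eta_N)=0$. It therefore lies in $[b/2,b]$ on an interval of logarithmic length at least $b/2$. This interval contains a point $\eta_N'$ with $\operatorname{err}(\eta_N')\to0$.

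Take a further local limit with the additional marks $\Gamma_e(\eta_N')$. These converge to a process $\tilde\Gamma$ satisfying the hypotheses of Lemma 5, since the recursion is continuous when at most one child value is infinite. Its mean distance from $\Gamma$ lies in $[b/2,b]$. This contradicts the lemma and proves the claim.

Let $v$ be a uniformly chosen vertex. By the claim and Lemma 2(a), for any finite set of $\tau\ge1$, the variables $G_{vv}(E_N+i\tau L)$ converge jointly in law to the same variable $g=(\epsilon-\sigma)^{-1}$. By normal families and the identity theorem, the analytic function $\zeta\mapsto G_{vv}(E_N+L\zeta)$ converges in law to the constant $g$. Stieltjes inversion then gives

$$\frac1L\,f\Big(\frac{H-E_N}L\Big)_{vv}\ \Longrightarrow\ \frac{\operatorname{Im}g}\pi\int f. \tag{S16}$$

In regime (G), Fatou's lemma finishes the proof.

In regime (B), the left side of (S16) is bounded in modulus by $C\operatorname{Im}G_{vv}(E_N+iL)$. This is at most $C/\delta$ when $\operatorname{Im}\Sigma_v\ge\delta$. Since $\Sigma_v$ does not depend on $\epsilon_v$, (S2) also gives

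$$\big\langle\operatorname{Im}G_{vv};\ \operatorname{Im}\Sigma_v<\delta\big\rangle_Q\le C\,Q(\operatorname{Im}\Sigma_v<\delta).$$

The right side vanishes as $N\to\infty$ and then $\delta\to0$. The variables in (S16) are therefore uniformly integrable, and their means converge. ∎

## IV. Proofs of the theorems

*Proof of Theorem 1.* Write $I_N=[E_N-L,E_N+L]$. Propositions 4 and 6 hold for every sequence $t\in[0,1]$, hence uniformly in $t$. Integrating $-\partial_t\ln\langle e^{-tX}\rangle_P=\langle X\rangle_Q$ gives

$$-\frac1{NL}\ln\langle e^{-X}\rangle_P\longrightarrow
\begin{cases}\rho(E)\int(1-e^{-f}),&E\text{ localized},\\[2pt] \rho(E)\int f,&E\text{ extended}.\end{cases}$$

Conditioning on simplicity multiplies the expectation by $Q(\text{simple})/P(\text{simple})$. By Lemma 1(c), this factor is bounded above and below.

Finally, enclose $y1_{[-1,1]}$ between uniformly bounded functions in $C_c^1$ whose difference has arbitrarily small integral. Monotonicity in $f$ gives (4). ∎

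*Proof of Theorem 2.* Suppose that the statement fails for $\delta=1/j$, for every $j$. We obtain sizes $N$ and intervals $I=[E_N-L,E_N+L]$ shrinking to $E$, with $n=2NL\ge j$, for which the probability in (5) exceeds

$$\exp\big(-j^{-1}\min\{N,n\ln n\}\big).$$

Choose $f\in C_c^1$ with $0\le f\le1_{[-1,1]}$ and $\int f>2k$. Put

$$y_j=j^{-1/2}\min\{1/|I|,\ \ln n\}.$$

Every sequence $t\in[0,y_j]$ belongs to regime (G). Proposition 6 and integration in $t$ give

$$\ln\langle e^{-y_jX}\rangle_P\le-y_jn\Big(\frac{\rho(E)}2\int f-o(1)\Big).$$

Since $X\le\mathcal I_N(I)$, Markov's inequality bounds the probability in (5), also after conditioning on simplicity, by

$$Ce^{-ay_jn}=C\exp\big(-aj^{-1/2}\min\{N,n\ln n\}\big)$$

for some $a>0$. As $\min\{N,n\ln n\}\ge j$, this is a contradiction for large $j$. ∎
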